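# On Finding the Largest Mean When Every Arm Stops on Its Own

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamieson, Malloy, Nowak and Bubeck showed that when the gaps of a bandit problem are $(i/n)^\alpha$ with $0<\alpha<1/2$, adaptive sampling finds the best arm in $O(n)$ samples, whereas non-adaptive sampling needs order $n^{1+2\alpha}$. We determine how much of this advantage remains when each arm follows its own sequential stopping rule and the data are pooled only $k$ times. For every list of lower bounds on the gaps, we find the minimax sample complexity up to a factor depending only on $k$. With one pooling, sequential rules are no better than equal sampling. With two, a linear number of samples suffices exactly when $\alpha\le(\sqrt5-1)/4$. We find the corresponding threshold for every $k$, and it increases to $1/2$. Over all gap profiles, the largest loss relative to full adaptivity is of order $n^{1/(2^k-1)}$.

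## 1 Introduction

This paper asks how often the arms of a bandit problem must be compared with one another if the best is to be found with few samples. There are $n+1$ arms with means $\mu_0>\mu_1\ge\dots\ge\mu_n$, presented in an unknown order. Samples are independent Gaussians of unit variance, and the best arm must be named with probability at least $9/10$.

Jamieson et al. [1] studied when the cost of this task is linear in $n$. On their $\alpha$-parameterization, $\mu_0-\mu_i=(i/n)^\alpha$, the PRISM algorithm has linear cost for $\alpha<1/2$. Sampling all arms equally costs order $n^{1+2\alpha}$ for $\alpha>0$.

An adaptive algorithm has two advantages over equal sampling. It can stop sampling an arm in response to that arm's data. It can also use the other arms to learn how large a competitive mean must be, which PRISM does by calling Median Elimination in every phase. The first advantage is easy to realize when each channel has its own sensor, or each simulated system its own processor. The second requires the experiments to wait for one another. In sparse recovery with a known null distribution, the first alone gives the optimal rate [2].

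We allow unlimited use of the first advantage and count uses of the second. In a *$k$-stage procedure*, every arm runs its own stopping rule during a stage, and the data are pooled at the end of each stage. Suppose the gaps are at least $(i/n)^\alpha$, where $\alpha>0$, and put $\beta=1+2\alpha$. We show that the optimal cost is, up to constants depending only on $\alpha$, the fully adaptive cost plus

$$n^{\kappa_k},\qquad \kappa_k=\frac{\beta^k}{1+\beta+\dots+\beta^{k-1}}. \tag{1}$$

The linear regime of [1] therefore splits into an infinite hierarchy.

| stages | linear cost if and only if | largest loss over all gap profiles |
|---|---|---|
| $1$ | never | $n$ |
| $2$ | $\alpha\le 0.309\ldots$ | $n^{1/3}$ |
| $3$ | $\alpha\le 0.419\ldots$ | $n^{1/7}$ |
| $4$ | $\alpha\le 0.463\ldots$ | $n^{1/15}$ |
| $\lceil\log_2\log_2 n\rceil$ | $\alpha<1/2$ | constant |

### 1.1 Contributions and Organization

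Sec. 2 defines the model and a complexity measure for arbitrary gap profiles. Sec. 3 gives an algorithm that attains this measure while broadcasting one number per stage. Sec. 4 contains the main result, a matching lower bound for every profile and every $k$, from which (1) and the table follow. To our knowledge, neither bound was known for this model.

The fully adaptive problem is now understood. Following Chen, Li and Qiao [3], two recent papers [4, 5] proved that its complexity is governed by the gap entropy. That complexity is our baseline.

The closest work on limited adaptivity concerns *batches*, whose sample sizes are fixed before each round begins [6, 7, 8]. Agarwal et al. [6] showed that no fixed number of batches gives linear cost, even for constant gaps. A batch is a special case of a stage, so our lower bounds cover a larger class of procedures. Our algorithm shows that the barrier of [6] disappears in this class, already with two stages.

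In collaborative learning [9, 10], each agent can sample every arm, and the cost is the number of samples per agent. Mitra et al. [11] give the agents disjoint sets of arms and prove upper bounds for an algorithm that broadcasts thresholds. Our model is the extreme case of one arm per agent. Testing each system against a shared adaptive standard is also used in parallel ranking and selection [12], and local stopping has been studied for mean estimation [13].

Throughout, $n\ge4$, logarithms are natural unless marked, and $c,C,K$ are positive absolute constants. A non-integer rank in a subscript is rounded up, so that $\Delta_x=\Delta_{\lceil x\rceil}$. The theorems are proved in the Appendix.

## 2 Stages and Gap Profiles

At the start of each stage, a $k$-stage procedure assigns a stopping rule to every arm, using its random seed and all earlier data. Each arm is then sampled, possibly zero times, until its rule stops. The only new data a rule sees are the samples of its own arm. No signal passes between arms during a stage, not even a common order to stop. After stage $k$ the procedure outputs an arm $\widehat i$.

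A *profile* is a sequence $0<\Delta_1\le\dots\le\Delta_n\le1$. Its *class* consists of all instances, in all orders, that satisfy

$$\mu_0-\mu_i\ge\Delta_i\qquad(1\le i\le n).$$

The procedure knows the profile, but not $\mu_0$ or the actual gaps. Its cost is the supremum over the class of its expected number of samples. Let $T_k$ be the infimum of this cost over $k$-stage procedures whose error probability is at most $1/10$ throughout the class. Define $T_\infty$ in the same way for unrestricted adaptive procedures.

Let $\mathbf H=\sum_i\Delta_i^{-2}$. For each nonempty group $G_\ell=\{i:2^{-\ell-1}<\Delta_i\le2^{-\ell}\}$, put $H_\ell=\sum_{i\in G_\ell}\Delta_i^{-2}$ and $q_\ell=H_\ell/\mathbf H$. The gap-entropy complexity of [3, 4, 5] is

$$\mathbf H^*=\sum_\ell H_\ell\log(e/q_\ell).$$

For real $m\in[1,n]$, define

$$g(m)=\max_{i\in\mathbb Z,\ m\le i\le n}\frac{\log(ei/m)}{\Delta_i^2}.$$

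This function is non-increasing. Since $\log(ex)\le x$ and $i\Delta_i^{-2}\le\mathbf H$,

$$1\le\Delta_m^{-2}\le g(m)\le\mathbf H/m. \tag{2}$$

A *schedule* is a sequence of reals $n=m_0\ge m_1\ge\dots\ge m_k=1$. Put

$$W_j=\frac{m_{j-1}}{m_j}\,g(m_j),\qquad \Phi_k=\inf_{\text{schedules}}\sum_{j=1}^kW_j .$$

Informally, about $m_{j-1}$ arms lie near or above the current threshold when stage $j$ begins. Sampling a $1/m_j$ fraction of them $g(m_j)$ times each moves the threshold up to rank about $m_j$. Theorems 1–3 give, for every profile,

$$c^k\,(\mathbf H^*+\Phi_k)\ \le\ T_k\ \le\ C\,(\mathbf H^*+k\,\Phi_k). \tag{3}$$

For the profile $\Delta_i=(i/n)^\alpha$ with $\alpha>0$, we have, with constants depending on $\alpha$,

$$g(m)\asymp(n/m)^{2\alpha},\qquad 
\mathbf H^*\asymp\begin{cases}n&\alpha<1/2,\\ n\log n\log\log n&\alpha=1/2,\\ n^{2\alpha}&\alpha>1/2.\end{cases} \tag{4}$$

To check the second estimate, note that $H_\ell\le4n2^{(2-1/\alpha)\ell}$ and $0\le\ell\le\alpha\log_2n$. If $\alpha\ne1/2$, the weights $q_\ell$ are dominated by a geometric sequence starting at one end of this range, so their entropy is bounded. If $\alpha=1/2$, there are $O(\log n)$ weights, each at most $4/\log n$.

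## 3 A Rising Threshold Algorithm

The algorithm in Fig. 1 uses the following one-arm test, with level $\vartheta$ and margin $\gamma\in(0,1]$. Put $\eta_\ell=\gamma2^{-\ell-1}$. Given samples $X_1,X_2,\dots$, the test *rejects* at the first time $t$ such that, for some nonempty group $\ell$,

$$\sum_{u\le t}\Big(\eta_\ell(\vartheta-X_u)-\eta_\ell^2/2\Big)\ge\log(100/q_\ell).$$

It never rejects if $\vartheta=-\infty$. A test with these weights is used in [4], at a level known in advance. Here the level is learned from order statistics of random subsamples, an idea familiar from selection algorithms [14].

> **Input:** a profile, and a schedule with $m_j\ge2\cdot8^{k-j}$ for $1\le j<k$.
>
> Set $\theta_0=-\infty$, $\ t_j=\lceil48g(m_j)\rceil$, $\ c_j=\frac14-2^{j-k-2}$ and $\gamma_j=c_{j-1}-c_j=2^{j-k-3}$. For $j<k$, set $L_j=40(k-j)$ and $p_j=L_j/(4m_j)$. Set $p_k=1$.
>
> In stage $j=1,\dots,k$:
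>
> 1. Each arm takes part independently with probability $p_j$.
> 2. A participating arm runs the test with level $\vartheta_j=\theta_{j-1}-c_j\Delta_{m_{j-1}}$ and margin $\gamma_j$, for at most $t_j$ samples. If it is not rejected, it reports the average of $t_j$ fresh samples.
> 3. Let $Y_{[r]}$ be the $r$th largest report, or $-\infty$ if there are fewer than $r$. If $j<k$, broadcast
> $$\theta_j=\max\Big\{\theta_{j-1},\ \max_{s\in\mathbb Z,\ 1\le s\le n/m_j}\big(Y_{[L_js]}+\tfrac12\Delta_{sm_j}\big)\Big\}.$$
>
> **Output** the arm with the largest report in stage $k$, or any arm if there is no report.

**Figure 1:** The rising threshold algorithm.

**Theorem 1.** *For every profile and every schedule,*

$$T_k\le C\Big(\mathbf H^*+\sum_{j:\,m_j<n}(k-j+1)\,W_j\Big).$$

*After an adjustment of the schedule, the algorithm of Fig. 1 attains this bound, even for arbitrary $1$-sub-Gaussian rewards.*

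**Corollary 1.** *For every profile, $T_k\le C(\mathbf H^*+\mathbf H\,n^{1/(2^k-1)})$. For $\Delta_i=(i/n)^\alpha$ with $\alpha>0$, we have $T_k\le C_\alpha(\mathbf H^*+n^{\kappa_k})$.*

*Proof.* Suppose that $g(m)\le Am^{1-\beta}$ for some $\beta>1$. Put $\rho=n^{(\beta-1)/(\beta^k-1)}$ and $D=2^{1/(\beta-1)}$, and take

$$m_{k-d}=\min\big\{n,\ D^d\rho^{(\beta^d-1)/(\beta-1)}\big\},\qquad 0\le d\le k.$$

If $m_j<n$, then $W_j\le Am_{j-1}/m_j^\beta\le AD\rho\,2^{-(k-j)}$. Hence $T_k\le C(\mathbf H^*+AD\rho)$.

For the first claim, use (2) with $A=\mathbf H$ and $\beta=2$. For the second, use (4) with $A=C_\alpha n^{2\alpha}$ and $\beta=1+2\alpha$, and note that $n^{2\alpha}\rho=n^{\kappa_k}$. ∎

In particular, $\lceil\log_2\log_2n\rceil$ stages give cost $O(\mathbf H^*)$ on every profile.

## 4 Lower Bounds on the Sample Complexity of $k$-Stage Procedures

We first record the adaptive baseline. It is the lower bound of [4, 5], except that those papers assume correctness on all Gaussian instances. Our procedures need not have that property, so the Appendix gives the argument of [4] with the one change required.

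**Theorem 2 (Adaptive Lower Bound).** *Suppose an adaptive procedure has error at most $1/10$ and expected sample size at most $T$ on every ordering of the means $0,-\Delta_1,\dots,-\Delta_n$. Then $T\ge c\,\mathbf H^*$.*

Together with Corollary 1, this gives $T_\infty\asymp\mathbf H^*$. The next theorem is our main result. It uses only instances whose gaps stay close to the profile.

**Theorem 3 ($k$-Stage Lower Bound).** *Suppose a $k$-stage procedure has error at most $1/10$ and expected sample size at most $T$ on every instance with means in $[-1,k]$ and*

$$\Delta_i\le\mu_0-\mu_i\le(k+1)\Delta_{\min(2i,n)}\qquad(1\le i\le n). \tag{5}$$

*Then some schedule satisfies $W_j\le K^{k-j+1}T$ for all $1\le j\le k$.*

The proof shows that a small set of leading arms cannot be sampled heavily. Consider a second instance, containing many copies of this set and a still better arm above them. There the copies must be sampled lightly, or the budget is exceeded. If the earlier stages cannot distinguish the two instances, then the stopping rules in the current stage cannot either, since they see only their own arms. The leading set is therefore sampled lightly in the first instance too. This leaves its internal structure hidden, and the argument repeats at the next stage.

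For $k=1$, Theorem 3 gives $T_1\ge c\,n\,g(1)$. The one-stage version of Fig. 1 is non-adaptive and costs $O(n\,g(1))$. So on every profile, sequential stopping alone gains at most a constant factor over equal sampling.

**Theorem 4 ($\alpha$-Parameterization).** *Let $\Delta_i=(i/n)^\alpha$ with $\alpha>0$. For all $n$ and $k$,*

$$T_k\asymp\mathbf H^*+n^{\kappa_k},$$

*with constants depending only on $\alpha$. For fixed $k$, we have $T_k=O(n)$ if and only if $k\ge2$ and $\alpha\le\alpha_k$, where $1+2\alpha_k$ is the root in $(1,2)$ of $\beta^k=1+\beta+\dots+\beta^{k-1}$.*

For $k=2$ this root is the golden ratio. The classes grow with $\alpha$, so the procedure tuned to $\alpha_k$ serves all smaller $\alpha$, including the sparse case $\alpha=0$.

For one stage, [1] exhibits profiles on which equal sampling loses a factor of order $n$. The last theorem gives the counterpart for every $k$.

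**Theorem 5 (Worst Profile).** *For all $n$ and $k$, there is a profile with*

$$T_\infty\le Ck^2n\qquad\text{and}\qquad T_k\ge\tfrac12K^{-k}\,n^{1+1/(2^k-1)}.$$

*Hence, for fixed $k$, the supremum of $T_k/T_\infty$ over profiles is of order $n^{1/(2^k-1)}$. Moreover, $(1+o(1))\log_2\log_2n$ stages are necessary and sufficient for $T_k=O(T_\infty)$ on all profiles.*

The same exponent $1+1/(2^k-1)$ governs the deterministic search for a maximum by $k$ rounds of noiseless pairwise comparisons [15, 16].

These results concern a fixed error probability and a known profile. We have not determined the optimal dependence on a vanishing error probability, or the best dependence on $k$ in (3).

## A Appendix

### A.1 Proof of Theorem 1

**Step 1: Adjusting the schedule.** For $j<k$, replace $m_j$ by $m_j'=\min\{n,\max(m_j,2\cdot8^{k-j})\}$, and keep $m_k'=1$. Delete the initial stages that have $m'_j=n$. Renumbering the remaining stages preserves $k-j$. Each of them satisfies

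$$\frac{m'_{j-1}}{m'_j}\le\frac{m_{j-1}}{m_j}+16,\qquad g(m_j')\le\min\{g(m_j),\,8^{-(k-j)}\mathbf H\}.$$

The sum in the theorem therefore grows by at most $C\mathbf H$. So we may assume the input condition of Fig. 1, which also ensures $p_j\le1$.

**Step 2: The test.** If an arm's mean is at least $\vartheta$, the exponential of each test statistic is a supermartingale starting at $1$. By Ville's inequality and $\sum_\ell q_\ell=1$, the arm is ever rejected with probability at most $1/100$.

Let $\ell(i)$ denote the group of $i$, and put

$$f_i=\min_{i'\le i}\Delta_{i'}^{-2}\log(e/q_{\ell(i')}).$$

This sequence is non-increasing and sums to at most $\mathbf H^*$. In particular, $mf_m\le\mathbf H^*$. We claim that

$$\text{mean}\le\vartheta-\gamma\Delta_i\quad\Longrightarrow\quad\mathbb E[\text{rejection time}]\le C\gamma^{-2}f_i. \tag{6}$$

Take any $i'\le i$ and let $\ell=\ell(i')$. Then $\gamma\Delta_{i'}/2\le\eta_\ell\le\gamma\Delta_i$, so the increments of statistic $\ell$ have mean at least $\eta_\ell^2/2$. For $t\ge4\eta_\ell^{-2}\log(100/q_\ell)$, the sub-Gaussian tail bound shows that the arm survives to time $t$ with probability at most $e^{-t\eta_\ell^2/32}$. Summing over $t$ and minimizing over $i'$ proves (6).

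**Step 3: Correctness.** Fix a stage, condition on the earlier stages, and drop the index $j$. The arms now act independently. By the definition of $g$,

$$\sum_{i\ge m}e^{-t\Delta_i^2/8}\le\sum_{i\ge m}(ei/m)^{-6}\le e^{-6}(1+m/5)\le m/300. \tag{7}$$

Let $j<k$. An arm of rank $i\ge sm$ can report more than $\mu_0-\Delta_{sm}/2$ only by exceeding its mean by $\Delta_i/2$. The expected number of reports above this value is thus at most

$$p(sm+1+m/300)\le2psm=Ls/2.$$

By Chernoff's bound, the number reaches $Ls$ with probability at most $e^{-Ls/6}$. Summing over $s$ and $j<k$ shows that $\theta_{k-1}\le\mu_0$ with probability at least $0.99$.

On this event, the best arm survives the last test with probability at least $0.99$. The chance that another arm's fresh average matches or exceeds its own is at most $\sum_ie^{-t_k\Delta_i^2/4}\le1/300$, by (7). The total error is below $1/10$.

**Step 4: The threshold rises.** For $j<k$, call an integer $s$ with $1\le s\le n/(32m_j)$ *good* if

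$$\mu_{32sm_j}\le\theta_j-c_j\Delta_{\min(sm_j,\,m_{j-1})}. \tag{8}$$

Again condition on the earlier stages. If $\mu_{32sm}<\vartheta_j$, then (8) holds because $\theta_j\ge\theta_{j-1}$.

Otherwise, consider the arms of rank at most $\lceil32sm\rceil$. Each of them reports at least $\mu_{32sm}-\Delta_m/4$ with probability at least $p\cdot0.99\,(1-e^{-3/2})\ge p/4$. The expected number of such reports is at least $2Ls$, so there are at least $Ls$ of them except with probability $e^{-Ls/4}$. In that case $\theta_j\ge\mu_{32sm}+\Delta_{sm}/4$, which implies (8).

Let $Z_j$ be the largest $s$ in this range that is not good, or $0$ if all are good. Put $Z_0=0$ and $R_j=32(Z_j+1)m_j$. Then

$$\sum_{j<k}\mathbb EZ_j\le\sum_{d,s\ge1}s\,e^{-10ds}\le1. \tag{9}$$

**Step 5: The number of samples.** In stage $j$, a participating arm uses at most twice the minimum of $t_j$ and its rejection time. We bound this by $2t_j$ for ranks $i<R_{j-1}$. When $j=1$, this covers all arms.

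For a rank $i\ge R_{j-1}$, let $l$ be the least index with $i\ge R_l$. Then $1\le l\le j-1$ and $i<R_{l-1}$. The integer $s=\lfloor i/(32m_l)\rfloor$ is good for stage $l$, and $i/64\le sm_l\le i/32$.

Put $x(i)=\min(sm_l,m_{l-1})$, which is at least $m_{j-1}$. Since $\theta_l\le\theta_{j-1}$ and $c_l\ge c_{j-1}$, (8) gives

$$\mu_i\le\theta_l-c_l\Delta_{x(i)}\le\vartheta_j-\gamma_j\Delta_{x(i)}.$$

So (6) applies with index $x(i)$.

If $Z_{l-1}=0$, then $sm_l<m_{l-1}$ and $f_{x(i)}\le f_{i/64}$. If $Z_{l-1}\ge1$, then $f_{x(i)}\le f_{i/64}+f_{m_{l-1}}$, and at most $R_{l-1}\le64Z_{l-1}m_{l-1}$ ranks have this value of $l$. Hence

$$\sum_{i\ge R_{j-1}}f_{x(i)}\le64\,\mathbf H^*\Big(1+\sum_{l<j}Z_l\Big).$$

Apply (6) conditionally on the earlier stages, and then use (9). The expected cost of stage $j$ is at most

$$Cp_j\big(m_{j-1}t_j+\gamma_j^{-2}\mathbf H^*\big)\le C'(k-j+1)\big(W_j+2^{-(k-j)}\mathbf H^*\big),$$

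where we used $p_j\le10(k-j+1)/m_j$ and $m_j\ge8^{k-j}$. Summing over $j$ completes the proof. ∎

### A.2 Proof of Theorem 2

Stop the procedure after $\lceil40T\rceil$ samples. By Markov's inequality, its error is then at most $1/8$. Permute the arms at random before running it, so that it treats them symmetrically. Let $N_i$ count the samples of the arm with mean $-\Delta_i$, and put $a_i=\Delta_i^2\,\mathbb EN_i$.

**Step 1: Every arm is sampled.** Here a symmetry argument, as in [17], replaces the appeal in [4] to correctness on other instances. If arm $i$ is raised to mean $0$, then by symmetry arm $0$ is output with probability at most $1/2$.

Stop the run just before $N_i$ would exceed $\Delta_i^{-2}/16$. The laws of the stopped run under the two instances have KL divergence at most $1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$. So on the original instance,

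$$\mathbb P(\Delta_i^2N_i>1/16)\ge\tfrac78-\tfrac12-\tfrac18=\tfrac14 .$$

In particular, $T\ge\mathbf H/64$.

**Step 2: Few groups are cheap.** Fix an integer $b\ge1$. From each group that has an arm with $a_i\le b$, choose one such arm. Let $i^\circ$ be the chosen arm with the largest gap. For each chosen $i$, Step 1 and Markov's inequality give probability at least $1/8$ to the event

$$F_i=\{1/16<\Delta_i^2N_i\le8b\}.$$

Raise arm $i$ to mean $0$ and, if $i\ne i^\circ$, raise arm $i^\circ$ to mean $-\Delta_i$. The KL divergence from the original law to the new law $Q_i$ is at most $(a_i+a_{i^\circ})/2\le b$. Data processing gives $\frac18\log(1/Q_i(F_i))\le b+\log2$, so $Q_i(F_i)\ge e^{-14b}$.

The new multiset of means does not depend on $i$, and arm $i$ always has mean $0$. By symmetry, the law of $N_i$ under $Q_i$ does not depend on $i$. Any given sample count satisfies the condition defining $F_i$ for at most $2+\frac12\log_2(128b)\le6b$ chosen arms. Therefore at most $6be^{14b}\le e^{16b}$ arms were chosen.

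**Step 3: Entropy.** Let $b_\ell=\lceil\min_{i\in G_\ell}a_i\rceil\ge1$. By Step 2, $\sum_\ell e^{-17b_\ell}\le\sum_{b\ge1}e^{-b}<1$. Gibbs' inequality now gives

$$\mathbf H^*\le\mathbf H+17\sum_\ell H_\ell b_\ell\le18\,\mathbf H+17\,T\le CT.\qquad∎$$

### A.3 Proof of Theorem 3

We need a lemma saying that a lightly sampled random set of arms goes unnoticed. It combines the second-moment method for sparse mixtures [18] with the device of changing the distributions after a sample limit [17]. A *transcript* consists of the procedure's seed, actions and observations.

**Lemma 1.** *Consider an adaptive procedure that takes a bounded number of samples. Under $Q$, let all arms in a set $A$ have the same mean. Under $P$, choose a uniformly random ordered subset $S\subset A$ of size $s$, and raise its means by fixed amounts in $[0,w]$. Let $N(S)$ count the samples from $S$. Fix $B>0$ and put $\lambda=w^2B$.*

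*(a) The transcript laws under $P$ and $Q$ have total variation distance at most*

$$P(N(S)>B)+\big(\lambda e^{6\lambda}s/|A|\big)^{1/4}.$$

*(b) If $s=1$, then $P(\widehat i\in S)\le P(N(S)>B)+(e^\lambda/|A|)^{1/2}$.*

*Proof.* Let $\widetilde P$ be the law in which only the first $\lfloor B\rfloor$ samples from $S$, counted in total, have raised means. It can be coupled with $P$ so that the runs agree unless $N(S)>B$. It remains to bound the corresponding quantities for $\widetilde P$.

Given $S$, the likelihood ratio of $\widetilde P$ to $Q$ is

$$\Lambda_S=\exp\sum_t\big(v^S_t\xi_t-(v_t^S)^2/2\big).$$

Here $\xi_t$ is the noise in sample $t$ under $Q$, and the shift $v^S_t\in[0,w]$ is determined before that sample is drawn. At most $B$ shifts are nonzero. Comparing with the likelihood ratio for the shifts $rv^S_t$ gives $\mathbb E_Q\Lambda_S^r\le e^{r(r-1)\lambda/2}$ for $r\ge1$.

Under $Q$, take $S$ independent of the transcript. Part (b) follows by applying Cauchy–Schwarz to $\mathbb E_Q[\Lambda_S\mathbf 1\{\widehat i\in S\}]$.

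For (a), let $S'$ be an independent copy of $S$, and put $V=\sum_tv_t^Sv_t^{S'}\ge0$. Each arm of $A$ lies in $S'$ with probability $s/|A|$, so $\mathbb E_QV\le\lambda s/|A|$. The product $\Lambda_S\Lambda_{S'}e^{-V}$ is the likelihood ratio for the shifts $v^S_t+v^{S'}_t$, so it has mean one. The chi-squared divergence of the transcript laws is therefore

$$\mathbb E_Q[\Lambda_S\Lambda_{S'}]-1=\mathbb E_Q\big[\Lambda_S\Lambda_{S'}(1-e^{-V})\big]\le e^{3\lambda}\big(\lambda s/|A|\big)^{1/2}.$$

The last step uses Hölder's inequality with exponents $4,4,2$, together with $(1-e^{-V})^2\le V$. Total variation is at most the square root of this divergence. ∎

We now prove the theorem. Cap every stopping rule at $\lceil40T\rceil$ samples, and give up after any stage in which a cap is reached. The result is a bounded $k$-stage procedure. On the instances in the theorem, it has error at most $1/8$ and expected sample size at most $T$. To apply Lemma 1, run each stage one arm at a time.

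**Step 1: Parameters.** Powers of two include $1$. For a power of two $s$ with $2s-1\le n$, define

$$\widetilde g(s)=\max_h\frac{\log(1+h/s)}{\Delta_{2h-1}^2},$$

where $h$ ranges over the powers of two with $h\ge s$ and $2h-1\le n$. Then

$$g(2s-1)\le4\,\widetilde g(s). \tag{10}$$

Indeed, given $i\ge2s-1$, take the largest such $h$ with $2h-1\le i$. We have $i<4h$, so $ei/(2s-1)\le4eh/s\le(1+h/s)^4$.

Put $\varepsilon_j=4^{-(k-j)}/100$ and $s_k=1$. For $j=k,k-1,\dots,1$, as long as $2s_j-1\le n$, let $h_j$ attain $\widetilde g(s_j)$ and define

$$w_j=(k-j+1)\Delta_{2h_j-1},\qquad B_j=\frac{\varepsilon_j^4\,\widetilde g(s_j)}{(k-j+1)^2},\qquad s_{j-1}=2r_js_j.$$

Here $r_j$ is the least power of two that is at least $\max\{1,T/(\varepsilon_jB_j)\}$.

Write $z_j=1+h_j/s_j\ge2$ and $\lambda_j=w_j^2B_j=\varepsilon_j^4\log z_j$. Since $6\varepsilon_j^4\le1/2$ and $\log z\le\sqrt z$,

$$\big(\lambda_je^{6\lambda_j}/z_j\big)^{1/4}\le\varepsilon_j. \tag{11}$$

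Assume for a contradiction that the recursion reaches $s_0$ and that $2s_0-1\le n$.

**Step 2: The instances.** We place means in *slots* $0,\dots,n$ and assign the slots to arms by a uniformly random permutation. The default mean of slot $i\ge1$ is $-\Delta_{\bar\imath}$, where

$$\bar\imath=\min\{n,\ 2^{\lfloor\log_2i\rfloor+1}-1\},\qquad i\le\bar\imath\le\min(2i,n).$$

The slots in $[h_j,2h_j)$ share the default mean $-\Delta_{2h_j-1}$. Call them the *hosts* of stage $j$. They lie outside $[0,s_j)$.

Put $\Delta_0=0$, $u_k=0$ and $u_{j-1}=u_j+\Delta_{s_{j-1}-1}$. Then $u_j\le(k-j)\Delta_{s_j-1}$. The intervals

$$I_j=[-\Delta_{s_j-1},\,u_j]$$

satisfy $I_j\subset I_{j-1}\subset[-1,k]$. For $j\ge1$, every point of $I_j$ exceeds the host mean of stage $j$ by an amount in $[0,w_j]$.

For $x\in I_j^{s_j}$, let $P_{j,x}$ be the law of the run when the first $s_j$ slots have means $x$ and all other slots have their defaults. Let $N_j(J)$ count the samples taken from a set $J$ during the first $j$ stages.

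**Step 3: The leading slots are sampled lightly.** We prove by induction on $j=1,\dots,k$ that

$$P_{j,x}\big(N_j([0,s_j))>B_j\big)\le3\varepsilon_j\qquad\text{for every }x\in I_j^{s_j}. \tag{12}$$

The claim includes vectors $x$ for which the instance violates (5). Fix $x$ and compare two experiments.

*Experiment I* is $P_{j,x}$. It equals $P_{j-1,y}$, where $y\in I_{j-1}^{s_{j-1}}$ is $x$ followed by the defaults of the slots in $[s_j,s_{j-1})$. Let $U$ be the ordered list of arms assigned to the slots in $[0,s_j)$.

*Experiment II* is $P_{j-1,y'}$, where $y'_i=u_{j-1}-\Delta_i$ for $0\le i<s_{j-1}/2$, and the second half of $y'$ consists of $r_j$ copies of $x$. This vector also lies in $I_{j-1}^{s_{j-1}}$. Slot $0$ is best, and the gaps are as follows.

- A slot $i$ in the first half of $y'$ has gap $\Delta_i$.
- A slot $i$ in the second half has $\bar\imath=s_{j-1}-1$. Its gap is at least $u_{j-1}-u_j=\Delta_{\bar\imath}$ and at most $u_{j-1}+\Delta_{s_j-1}\le(k+1)\Delta_{\bar\imath}$.
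- A slot $i\ge s_{j-1}$ has gap $u_{j-1}+\Delta_{\bar\imath}\in[\Delta_i,(k+1)\Delta_{\bar\imath}]$.

Both bounds in (5) are non-decreasing in $i$, so they still hold after the gaps are sorted. Experiment II therefore uses at most $T$ samples in expectation, and some copy of $x$ receives at most $T/r_j$ in expectation. In this experiment, let $U$ be the ordered list of arms assigned to that copy. By Markov's inequality,

$$P_{j-1,y'}\big(N_j(U)>B_j\big)\le\varepsilon_j. \tag{13}$$

Let $\mathcal F$ be the transcript of the first $j-1$ stages. We claim that the laws of $(U,\mathcal F)$ in the two experiments are within $2\varepsilon_j$ in total variation. For $j=1$ they are equal, so let $j\ge2$.

In either experiment, condition on $U$. Condition also on the arms assigned to all slots that are neither in $[0,s_{j-1})$ nor hosts of stage $j-1$. The remaining arms form a set $A$ of size $h_{j-1}+s_{j-1}-s_j$. The $s_{j-1}-s_j$ remaining leading slots occupy a uniformly random ordered subset $S\subset A$, and $|S|/|A|\le1/z_{j-1}$.

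Apply Lemma 1(a) to the first $j-1$ stages, with $B=B_{j-1}$ and $w=w_{j-1}$, and average over the conditioning. The first term in the lemma averages to at most $3\varepsilon_{j-1}$, by the induction hypothesis for $y$ or $y'$. The second is at most $\varepsilon_{j-1}$, by (11). So lowering all means in $S$ to the host mean changes the law of $(U,\mathcal F)$ by at most $4\varepsilon_{j-1}=\varepsilon_j$.

After this lowering, the two experiments coincide. In both, $U$ is uniformly random and carries the means $x$. The other arms carry, in uniformly random order, the defaults of the slots $i\ge s_{j-1}$ and $s_{j-1}-s_j$ further copies of the host mean. This proves the claim.

We now use the restriction on the procedure. Given $(U,\mathcal F)$, the earlier sample counts and the stopping rules of stage $j$ are fixed. Each rule sees only its own arm, and the arms in $U$ have means $x$ in both experiments. So the conditional law of $N_j(U)$ is the same in both. The claim and (13) now give (12).

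**Step 4: The contradiction.** Take $j=k$ and $x=(0)$. This instance satisfies (5), and slot $0$ is best. Condition on the arms assigned to all slots except slot $0$ and the hosts of stage $k$. Lemma 1(b) applies with $|A|=z_k$. After averaging and using (12), the probability of naming the best arm is at most

$$3\varepsilon_k+z_k^{-(1-\varepsilon_k^4)/2}\le0.03+0.71<7/8.$$

This contradicts the error bound.

**Step 5: The schedule.** There is therefore an index $j^*\in\{1,\dots,k\}$ such that $2s_j-1\le n$ for $j\ge j^*$, while $2s_{j^*-1}-1>n$. Set $m_j=2s_j-1$ for $j\ge j^*$, and $m_j=n$ for $j<j^*$.

For $1\le j<j^*$, we have $W_j=g(n)\le\mathbf H$. For $j\ge j^*$, we have $m_{j-1}/m_j\le4r_j\le4+8T/(\varepsilon_jB_j)$. By (2) and (10),

$$W_j\le4\,\mathbf H+32(k-j+1)^2\varepsilon_j^{-5}\,T.$$

Theorem 2 gives $\mathbf H\le CT$. Hence $W_j\le K^{k-j+1}T$ for all $j$, with an absolute constant $K$. ∎

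### A.4 Proof of Theorem 4

The upper bound is Corollary 1, and Theorem 2 gives $T_k\ge c\,\mathbf H^*$. For the remaining term, take $T>T_k$ and the schedule supplied by Theorem 3. By (4), the numbers $\rho_j=m_{j-1}/m_j^\beta$ satisfy

$$\rho_j\le C_\alpha K^{k-j+1}\,T\,n^{-2\alpha},\qquad \prod_{j=1}^k\rho_j^{\beta^{j-1}}=n,$$

where the product telescopes.

The weights $\omega_j=\beta^{j-1}/(1+\dots+\beta^{k-1})$ sum to one and satisfy $\omega_j\le\beta^{-(k-j)}$. So $\sum_j\omega_j(k-j+1)$ is bounded in terms of $\alpha$ alone, and

$$n^{1/(1+\dots+\beta^{k-1})}=\prod_j\rho_j^{\omega_j}\le C'_\alpha\,T\,n^{-2\alpha}.$$

Since $2\alpha+1/(1+\dots+\beta^{k-1})=\kappa_k$, this gives $T_k\ge c_\alpha n^{\kappa_k}$.

Finally, $1/\kappa_k=\sum_{d=1}^k\beta^{-d}$ is strictly decreasing in $\beta$. It equals $k$ at $\beta=1$ and is below $1$ at $\beta=2$. For $\alpha>0$, then, $\kappa_k\le1$ holds exactly when $k\ge2$ and $\alpha\le\alpha_k$. In that case $\alpha<1/2$, so $\mathbf H^*=O(n)$ as well. ∎

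### A.5 Proof of Theorem 5

Put $\rho=n^{1/(2^k-1)}$ and $M_j=\rho^{2^{k-j}-1}$. Then $M_0=n$, $M_k=1$ and $M_{j-1}=\rho M_j^2$. Define the profile by

$$\Delta_i^2=\frac1n\min\{\lceil M_j\rceil:\ 0\le j\le k,\ \lceil M_j\rceil\ge i\}.$$

It takes at most $k+1$ values, and each contributes at most $n$ to $\mathbf H$. So $T_\infty\le C\mathbf H^*\le C(k+1)\,n\log(e(k+1))$, which gives the first bound.

Given any schedule, let $j\ge1$ be the first index with $m_j\le M_j$. Then $m_{j-1}\ge M_{j-1}$, and (2) gives

$$W_j\ge\frac{M_{j-1}}{M_j}\,g(M_j)\ge\rho M_j\cdot\frac n{2M_j}=\frac{n\rho}2.$$

Theorem 3 now yields $T_k\ge\frac12K^{-k}n\rho$.

The matching upper bounds on $T_k/T_\infty$ and on the number of stages follow from Corollary 1 and Theorem 2. Conversely, suppose $T_k=O(T_\infty)$ on the profile above. Then $\log\rho=O(k)$, so $k2^k=\Omega(\log n)$. Hence $k\ge(1-o(1))\log_2\log_2n$. ∎
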